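\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\kk}{\Bbbk}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Lp}{\mathcal{L}_\pi}
\newcommand{\Up}{\mathcal{U}_\pi}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Condition of singular subspaces without derivatives]{The condition number of singular subspaces, without derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
I give a short proof of the formula of Sun and Vannieuwenhoven for the condition number of a singular subspace, with the Frobenius norm on matrices and the chordal, Grassmann, or Procrustes distance on subspaces. The upper bound follows from the Cauchy--Schwarz and Bessel inequalities, applied to a known identity between the singular vectors of two matrices. The lower bound is read off from one entry of a commutation relation. The same argument covers real and complex matrices of every shape and rank, including repeated singular values and subspaces that contain the cokernel.
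\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\kk^{m\times n}$, where $\kk=\RR$ or $\CC$. Choose an orthonormal basis $\bu_1,\ldots,\bu_m$ of $\kk^m$ consisting of eigenvectors of $AA^H$, with eigenvalues $\sigma_i^2$, where $\sigma_1\ge\cdots\ge\sigma_m\ge0$. The $\sigma_i$ are the \emph{singular values} of $A$, padded with zeros if $m>n$. Put $\bv_i=\sigma_i^{-1}A^H\bu_i$ if $\sigma_i>0$, and $\bv_i=0$ otherwise. As the vectors $A^H\bu_i$ are pairwise orthogonal and have lengths $\sigma_i$,
\begin{equation}\label{eq_svd}
 A^H\bu_i=\sigma_i\bv_i \quad (i=1,\ldots,m), \quad\text{and the nonzero $\bv_i$ are orthonormal.}
\end{equation}
This form of the singular value decomposition (SVD) is the same for all shapes and ranks. A \emph{left singular subspace} of $A$ is a sum of eigenspaces of $AA^H$, and a \emph{right singular subspace} is a sum of eigenspaces of $A^HA$.

The classical theorems of Davis and Kahan \cite{DK1970} and Wedin \cite{Wedin1972} bound the change of such a subspace under a perturbation in terms of a spectral gap. Bounds that treat the left and right subspaces separately were given in \cite{DM2002,CZ2018,LW2020}. The best constant in a first-order bound is Rice's \emph{condition number} \cite{Rice1966}, which for a map $f:X\to Y$ of metric spaces is
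\begin{equation}\label{eq_rice}
 \kappa[f](x):=\limsup_{x'\to x}\frac{d_Y(f(x),f(x'))}{d_X(x,x')}.
\end{equation}

Sun \cite{Sun1996} found this constant for singular subspaces through the implicit function theorem. Vannieuwenhoven \cite[Theorem 1]{V2022} stated the result in Rice's terms and proved it over both fields and for all singular subspaces, including those containing the cokernel. His proof inverts the derivative of $(U,\Sigma,V)\mapsto U\Sigma V^T$ at real matrices of full rank with distinct singular values, and solves the resulting constrained maximization by eliminating variables. The other real matrices are reached by density and the analyticity of spectral projectors, and the complex ones by an embedding into real matrices of twice the size. One could instead differentiate the spectral projector of $AA^H$, but that route also rests on the perturbation theory of such projectors \cite[Chapter 2]{Kato1976}.

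This paper proves the full theorem of \cite{V2022} directly from \eqref{eq_rice}. The proof, in Sections \ref{sec_lemma} and \ref{sec_main}, needs no differentiability, no reduction to generic matrices, and no distinction between the fields. The only perturbation result it takes as given is that each $\sigma_i$ is a continuous function of $A$ \cite[Corollary 7.3.5]{HJ2013}. Along the way it yields an inequality for perturbations that need not be small (Lemma \ref{lem_finite}).

The closest earlier work to this argument is that of Lyu and Wang. The starting identity \eqref{eq_identity}, rederived below in one line, is the entrywise form of their formula \cite[Theorem 3.1]{LW2020} for the leading subspaces of real matrices. In \cite[Theorem 3.5]{LW2020} they estimate its two terms separately, on one off-diagonal block at a time, and obtain the inverse gap as the constant. The step added here is to estimate the two terms jointly and to sum over \emph{both} off-diagonal blocks, which gives the exact constant. Computing a Frobenius norm in the eigenbases of two different matrices is an idea of Hoffman and Wielandt \cite{HW1953}; see \cite{DK1970} for its use with projectors and \cite{ACP2016} for its use with singular vectors. The worst direction is, up to scale, that of \cite[Proposition 1]{V2022}. I write it as a left multiple of $A$ and verify it differently.

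\subsection*{Notation}
I mostly keep the notation of \cite{V2022}. Thus $X^H$ is the conjugate transpose of $X$, $\|X\|_F$ is its Frobenius norm, and $\|\cdot\|$ is the Euclidean norm of a vector. Quantities belonging to a second matrix $A'$ carry a prime.

\section{Statement of the results}\label{sec_results}

Fix a set $\pi\subset\{1,\ldots,m\}$ with $k$ elements and complement $\pi^c$. The vectors $\bu_i$ with $i\in\pi$ span a left singular subspace exactly when $A$ lies in
\[
 \Up:=\{A\in\kk^{m\times n}\mid \sigma_i\ne\sigma_j \text{ for all } i\in\pi,\ j\in\pi^c\}.
\]
This set is open, by the continuity of the singular values. Identifying subspaces with their orthogonal projectors, we obtain a map to the Grassmannian,
\[
 \Lp:\Up\to\Gr(k,\kk^m),\qquad A\mapsto P=\sum_{i\in\pi}\bu_i\bu_i^H .
\]
The distance on $\Up$ is $\|A-A'\|_F$. If $\boldsymbol\theta$ is the vector of principal angles between $P$ and $P'$, then their chordal, Grassmann, and Procrustes distances are
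\begin{equation}\label{eq_distances}
 d^c=\|\sin\boldsymbol\theta\|=\tfrac{1}{\sqrt2}\|P-P'\|_F,\qquad
 d^G=\|\boldsymbol\theta\|,\qquad
 d^P=\|2\sin(\boldsymbol\theta/2)\|.
\end{equation}
Finally, for $x,y\ge0$ define the symmetric function
\[
 \varphi(x,y):=\frac{\sqrt{x^2+y^2}}{|x^2-y^2|}
 =\frac{1}{|x-y|}\sqrt{\frac{x^2+y^2}{(x+y)^2}}\quad\text{if } x\ne y,
 \qquad \varphi(x,x):=\infty.
\]
A maximum over the empty set is taken to be $0$.

\begin{theorem}[Condition of left singular subspaces \cite{Sun1996,V2022}]\label{thm_main}
Let $\kk=\RR$ or $\CC$, $A\in\kk^{m\times n}$, and $\pi\subset\{1,\ldots,m\}$. As in \cite{V2022}, put $\kappa_\pi(A):=\kappa[\Lp](A)$ if $A\in\Up$, and $\kappa_\pi(A):=\infty$ otherwise. Then, for the Frobenius distance on the domain and each distance in \eqref{eq_distances} on the codomain,
\begin{equation}\label{eq_main}
 \kappa_\pi(A)=\max_{i\in\pi,\ j\in\pi^c}\varphi(\sigma_i,\sigma_j).
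\end{equation}
\end{theorem}

\begin{remark}
Since $A\mapsto A^H$ is an isometry, applying the theorem to $A^H$ gives the condition numbers of the right singular subspaces. Since \eqref{eq_main} does not involve $\kk$, a real matrix has the same condition number under real and complex perturbations.
\end{remark}

The upper bound in \eqref{eq_main} is the limit of the following inequality. Let
\[
 \Gamma:=(\pi\times\pi^c)\cup(\pi^c\times\pi)
\]
be the set of ordered pairs with exactly one index in $\pi$.

\begin{lemma}[Finite perturbations]\label{lem_finite}
Let $A,A'\in\Up$ satisfy $\sigma_i\ne\sigma_j'$ for all $(i,j)\in\Gamma$. Then
\[
 d^c\bigl(\Lp(A),\Lp(A')\bigr)\le K\,\|A'-A\|_F,
 \quad\text{where}\quad K:=\max_{(i,j)\in\Gamma}\varphi(\sigma_i,\sigma_j').
\]
\end{lemma}

The lower bound is attained by mixing two left singular vectors.

\begin{proposition}[Worst perturbation direction, cf.\ \cite{V2022}]\label{prop_worst}
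Let $A\in\Up$, let $i\in\pi$ and $j\in\pi^c$ attain the maximum in \eqref{eq_main}, and put
\begin{equation}\label{eq_worst}
 A_t:=(I+tW)A,\qquad W:=\bu_i\bu_j^H+\bu_j\bu_i^H.
\end{equation}
Then, for each distance $d$ in \eqref{eq_distances},
\[
 \lim_{t\downarrow0}\frac{d\bigl(\Lp(A),\Lp(A_t)\bigr)}{\|A_t-A\|_F}=\kappa_\pi(A).
\]
\end{proposition}

\section{Illustration in an example}

Consider the matrices
\[
 A=\begin{bmatrix}2&0\\0&1\\0&0\end{bmatrix},\qquad
 A_t=\begin{bmatrix}2&t\\2t&1\\0&0\end{bmatrix},\qquad
 A_tA_t^H=\begin{bmatrix}4+t^2&5t&0\\5t&1+4t^2&0\\0&0&0\end{bmatrix}.
\]
Here $(\sigma_1,\sigma_2,\sigma_3)=(2,1,0)$. From $\varphi(2,1)=\sqrt5/3$, $\varphi(2,0)=1/2$, and $\varphi(1,0)=1$, Theorem \ref{thm_main} gives $\kappa_{\{1\}}(A)=\sqrt5/3$ and $\kappa_{\{2\}}(A)=\kappa_{\{3\}}(A)=1$.

For $\pi=\{1\}$, the matrix $A_t$ is the one in \eqref{eq_worst}, and $\|A_t-A\|_F=\sqrt5\,t$. For small $t>0$, the dominant eigenvector of $A_tA_t^H$ makes an angle $\theta$ with the first coordinate axis, where
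\[
 \tan2\theta=\frac{10t}{3(1-t^2)}.
\]
Hence $\theta/\|A_t-A\|_F\to\sqrt5/3\approx0.745$, as predicted. The inverse gap $1/(\sigma_1-\sigma_2)$ equals $1$, so a bound by the inverse gap would not determine the condition number even in this example.

\section{Proof of Lemma \ref{lem_finite}}\label{sec_lemma}

Let $E=A'-A$, so that $A'A'^H-AA^H=EA'^H+AE^H$. Multiplying by $\bu_i^H$ on the left and by $\bu_j'$ on the right, and using \eqref{eq_svd}, gives
\begin{equation}\label{eq_identity}
 (\sigma_j'^2-\sigma_i^2)\,\bu_i^H\bu_j'=\sigma_j'\,\bu_i^HE\bv_j'+\sigma_i\,\bv_i^HE^H\bu_j'.
\end{equation}
By the Cauchy--Schwarz inequality in $\kk^2$, every $(i,j)\in\Gamma$ therefore satisfies
\[
 |\bu_i^H\bu_j'|^2\le K^2\bigl(|\bu_i^HE\bv_j'|^2+|\bv_i^HE^H\bu_j'|^2\bigr).
\]
Let $P=\Lp(A)$ and $P'=\Lp(A')$. The number $\bu_i^H(P-P')\bu_j'$ equals $\pm\bu_i^H\bu_j'$ if $(i,j)\in\Gamma$, and is zero otherwise. As $(\bu_i)$ and $(\bu_j')$ are orthonormal bases,
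\begin{align*}
 \|P-P'\|_F^2=\sum_{(i,j)\in\Gamma}|\bu_i^H\bu_j'|^2
 &\le K^2\sum_{i,j=1}^m\bigl(|\bu_i^HE\bv_j'|^2+|\bv_i^HE^H\bu_j'|^2\bigr)\\
 &\le K^2\Bigl(\sum_{i=1}^m\|E^H\bu_i\|^2+\sum_{j=1}^m\|E^H\bu_j'\|^2\Bigr)
 =2K^2\|E\|_F^2.
\end{align*}
The second inequality is Bessel's, applied to the nonzero $\bv_j'$ and to the nonzero $\bv_i$. The left-hand side is $2\,d^c(P,P')^2$, which proves the lemma. \qed

\section{Proof of Theorem \ref{thm_main} and Proposition \ref{prop_worst}}\label{sec_main}

Write $\gamma$ for the right-hand side of \eqref{eq_main}. If $A\notin\Up$, both sides of \eqref{eq_main} are $\infty$ by definition. If $\pi$ or $\pi^c$ is empty, $\Lp$ is constant and both sides are $0$. So let $A\in\Up$, let $\pi$ and $\pi^c$ be nonempty, and put $P=\Lp(A)$.

\subsection{The upper bound}
As $A'\to A$, we have $\sigma_j'\to\sigma_j$ for all $j$. Thus Lemma \ref{lem_finite} applies to all $A'$ near $A$, and $K\to\gamma$, because $\varphi$ is symmetric and is continuous off the diagonal. Consequently,
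\begin{equation}\label{eq_upper}
 d^c\bigl(P,\Lp(A')\bigr)\le(\gamma+o(1))\,\|A'-A\|_F .
\end{equation}
In particular, $\Lp$ is continuous at $A$.

\subsection{The lower bound}
Take $i$, $j$, $W$, and $A_t$ as in Proposition \ref{prop_worst}, with $t>0$ so small that $A_t\in\Up$. Put $\tau=\sigma_i^2+\sigma_j^2>0$. Since $WA=\sigma_j\bu_i\bv_j^H+\sigma_i\bu_j\bv_i^H$, we have $\|A_t-A\|_F=t\sqrt\tau$. Since $W$ interchanges $\bu_i$ and $\bu_j$, the Hermitian matrix $M_t:=A_tA_t^H=(I+tW)AA^H(I+tW)$ satisfies
\[
 M_t\bu_i=\sigma_i^2\bu_i+t\tau\bu_j+O(t^2),\qquad
 M_t\bu_j=\sigma_j^2\bu_j+t\tau\bu_i+O(t^2).
\]
Let $P_t=\Lp(A_t)$ and $p_{ab}=\bu_a^HP_t\bu_b$. As $P_t$ projects onto a sum of eigenspaces of $M_t$, the two matrices commute. Hence $(M_t\bu_i)^HP_t\bu_j=\bu_i^HP_t(M_t\bu_j)$, that is,
\[
 (\sigma_i^2-\sigma_j^2)\,p_{ij}=t\tau\,(p_{ii}-p_{jj})+O(t^2)=t\tau+o(t).
\]
The last step holds because $P_t\to P$ by \eqref{eq_upper}, so that $p_{ii}\to1$ and $p_{jj}\to0$. In the basis $\bu_1,\ldots,\bu_m$, the matrix $P_t-P$ has the entries $p_{ij}$ and $\overline{p_{ij}}$ in positions $(i,j)$ and $(j,i)$. Therefore,
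\begin{equation}\label{eq_lower}
 d^c(P,P_t)\ge|p_{ij}|=\frac{t\tau}{|\sigma_i^2-\sigma_j^2|}+o(t)=(\gamma+o(1))\,\|A_t-A\|_F .
\end{equation}
Together, \eqref{eq_upper} and \eqref{eq_lower} prove both statements for the chordal distance.

\subsection{The other two distances}
Every principal angle satisfies $\sin\theta\le2\sin(\theta/2)\le\theta$. By \eqref{eq_upper}, all principal angles between $P$ and $\Lp(A')$ tend to $0$ as $A'\to A$. Since $\theta/\sin\theta\to1$ as $\theta\to0$, the distances between these subspaces satisfy
\[
 d^c\le d^P\le d^G\le(1+o(1))\,d^c .
\]
So \eqref{eq_upper} and \eqref{eq_lower} also hold with $d^P$ or $d^G$ in place of $d^c$. This completes the proof of Theorem \ref{thm_main} and Proposition \ref{prop_worst}. \qed

\end{document}
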